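# A REDUCTION TO NORMAL ERRORS IN SOBOLEV CLASS REGRESSION

Claude

*Autonomous unpublished manuscript*

Consider regression on an interval, with a roughly equidistant fixed design and a regression function of Sobolev smoothness $s>1/2$. The errors are independent and centered, with variances at most a known $\sigma^2$ and uniformly bounded moments of order $p>2$. Their distributions are otherwise unknown and may all be different. We ask when a single randomization turns such data into data with independent $N(0,\sigma^2)$ errors, up to a vanishing error in total variation. This is shown to be possible if and only if $(p-2)(2s-1)>1$ and $s>(1+\sqrt{17})/8$. In this range normal errors are asymptotically least favorable for every decision problem about the regression function with bounded loss. The second condition is necessary even when the errors are normal and only their variances are unknown.

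*Key words and phrases.* Nonparametric regression, Le Cam deficiency, unknown error distribution, least favorable noise, incidental parameters.

## 1. Introduction and main result

Exact risk asymptotics in curve estimation are usually derived for Gaussian noise, as in Pinsker (1980) and Nussbaum (1985). Golubev and Nussbaum (1990) proved that Pinsker's lower bound persists for errors with unknown, nonidentical distributions. They also argued that adaptive procedures designed for normal errors should keep their performance there, perhaps under a further moment assumption. Behind this lies a question not tied to any loss function: when does the whole Gaussian theory apply to errors of which only moments are known? We give a necessary and sufficient condition.

Consider observations

$$y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$

at nonrandom points of $[0,1]$ with $C_0^{-1}\le n(x_{i+1}-x_i)\le C_0$. This covers designs generated by a continuous positive density. For natural $s$ let $|f|_s^2=\int (D^sf)^2$. For $s=l+\alpha$ with $l$ an integer and $0<\alpha<1$, let

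$$|f|_s^2=\iint \big(D^lf(x)-D^lf(x')\big)^2|x-x'|^{-1-2\alpha}\,dx\,dx'.$$

We assume that $f$ belongs to $W_2^s(P)=\{f;\ |f|_s^2\le P\}$, where $s>1/2$ and $P>0$. Then $f$ is continuous, and we also write $f$ for the vector $(f(x_i))$.

The errors are independent, each with some distribution from

$$\mathbb Q_p=\{Q;\ E_Q\xi=0,\ E_Q\xi^2\le\sigma^2,\ E_Q|\xi|^p\le c\}.$$

Here $p>2$, and $c$ exceeds the $p$th absolute moment of $N(0,\sigma^2)$. The distributions may be discrete or skew, and need not vary regularly with $i$. Let $\Pi$ be the joint law of the errors and $\mathcal L_{f,\Pi}$ that of the data. We study the deficiency [Le Cam (1986)]

$$\delta_n=\inf_{\mathcal K}\ \sup_{f,\Pi}\ \big\|\mathcal K\mathcal L_{f,\Pi}-N(f,\sigma^2I_n)\big\|_{TV}.\tag{1.2}$$

The infimum is over Markov kernels on $\mathbb R^n$, and the norm is the supremum over events. Note that the target has variance exactly $\sigma^2$.

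**THEOREM 1.** *Let $s>1/2$ and $p>2$. Then $\delta_n\to0$ if and only if*

$$(p-2)(2s-1)>1\tag{1.3}$$

*and*

$$s>\frac{1+\sqrt{17}}8=0.6403\ldots\tag{1.4}$$

*In that case the kernels can be chosen to depend only on the design, $\sigma$, $s$ and $p$.*

The two conditions have different causes, and each is already necessary in a submodel.

**THEOREM 2.** *Let $s>1/2$ and $p>2$.*

(a) *If (1.3) fails, then $\liminf\delta_n>0$, even if all errors are required to have variance exactly $\sigma^2$. If $(p-2)(2s-1)<1$, then $\delta_n\to1$.*

(b) *If (1.4) fails, then $\liminf\delta_n>0$, even if all errors are required to be normal, with variances at most $\sigma^2$.*

REMARK 1. For natural $s=m$ the criterion is $p>2+1/(2m-1)$. Under the fourth moment condition of Golubev and Nussbaum it is $s>3/4$. Moments beyond the order $(7+\sqrt{17})/2\approx5.56$ bring no further gain. The familiar smoothness limit $1/2$ is thus never reached.

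REMARK 2. The comparison is necessarily one-sided, since the data also carry information about $\Pi$. For minimax purposes no other direction is needed, because the normal model is contained in (1.1).

The comparison of nonparametric experiments began with Brown and Low (1996) and Nussbaum (1996); for the limit $1/2$ see Brown and Zhang (1998). Grama and Nussbaum (1998, 2002) treated non-Gaussian regression with a known regular family of distributions, where the Fisher information sets the noise level. Carter (2007) treated normal errors with an unknown constant or smooth variance. Closest to our problem is Cai and Zhou (2009). For identically distributed errors with an unknown regular symmetric density, and Hölder smoothness above $3/4$, they showed that the experiment of bin medians is asymptotically Gaussian, with a noise level set by the density at zero. Lou, Bresler and Pananjady (2024) construct reductions from certain known location families by way of signed kernels. All these results assume much more about the errors than moment bounds.

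Section 2 explains the construction and Section 3 gives its consequences for risk bounds. Proofs are in Section 4. The Appendix contains two auxiliary results on normal mixtures.

We use the following notation. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and a prime on a vector denotes transposition. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le(\log n)^Cb$, and $a\ll b$ if $a\le n^{-\epsilon}b$ for some $\epsilon>0$, in both cases for large $n$. Symmetric matrices are ordered as quadratic forms. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, and an event is negligible if its probability is. All bounds are uniform in $(f,\Pi)$. From Section 4 on, $\sigma=1$.

## 2. Some background on the construction

This section is heuristic and is not used in the proofs. Take $\sigma=1$.

Two resolutions matter. About $k=n^{1/(2s+1)}$ coefficients of $f$ can be estimated, but about $K=n^{1/(2s)}$ must be retained if no information is to be lost. A cell at the finer resolution holds $N=n/K$ observations. At the coarser resolution we can afford to inflate the variance by a little less than $\rho=k^{-1/2}$, and at finer resolutions by more. Conditions (1.3) and (1.4) say that

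$$K\ll N^{p-2},\qquad N^{-1}\ll\rho .\tag{2.1}$$

If the first relation fails, a detectable signal can be hidden in a few outliers. The second concerns the unknown variances. They create correlation between coarse and fine coefficients. Removing it with variances estimated cell by cell adds a variance $N^{-1}$, which must fit within $\rho$. This is an incidental parameter effect in the sense of Neyman and Scott (1948).

For the construction, observe that the expectation of $\prod(1+za_i)$, with independent $a_i$, depends only on the means. This device is familiar from central limit theory [McLeish (1974)]. It suggests a kernel whose Laplace transform is this product times a normal one, but that kernel is signed. We therefore look for randomized statistics $(U,W)$ such that $E\exp(zU-z^2W/2)$ has nearly the same expansion. We then output $U$ plus normal noise whose variance has been reduced by $W$.

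The point is to keep $EW$ below $1+\rho$. Cumulants of order four and higher can be supplied cheaply by rare Poisson jumps. The third is too expensive. It is first cancelled by a quadratic correction, related to the skewness transformations of Hall (1992).

We also use the two-pass sample splitting of Nussbaum (1996), medians of independent estimates [Nemirovsky and Yudin (1983)] and thresholding [Donoho and Johnstone (1994)]. For multiresolution kernels in a model with known distributions, see Brown, Carter, Low and Zhang (2004).

## 3. Transfer of risk bounds

**COROLLARY.** *Assume (1.3) and (1.4). Let $L_n(f,a)$ be any loss functions with values in $[0,1]$, and let $\mathcal F_n\subset W_2^s(P)$. For all procedures $\hat a_n$ there are randomized procedures $a_n^*$ with*

$$\sup_{f,\Pi}\big|E_{f,\Pi}L_n(f,a_n^*)-E_{N(f,\sigma^2I)}L_n(f,\hat a_n)\big|\to0 .$$

*The minimax risk over $\mathcal F_n$ and all $\Pi$ differs by $o(1)$ from the minimax risk over $\mathcal F_n$ under $N(0,\sigma^2)$ errors.*

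PROOF. Apply $\hat a_n$ to the output of the kernel. This gives the first assertion and one inequality in the second. The other inequality holds because $N(0,\sigma^2)\in\mathbb Q_p$. □

3.1. The whole risk function is reproduced, and the kernel does not involve $P$. Hence adaptivity to $P$, levels and powers of tests, and coverage probabilities all carry over. A Hölder ball of exponent $s$ lies in a Sobolev class of any smaller order, so the corollary holds for Hölder balls as well.

3.2. In the model of Golubev and Nussbaum (1990) the errors have bounded fourth moments and, by their relation (3.1), variances at most some $\sigma_n^2\to\sigma^2$. After rescaling, Theorem 1 applies for every natural $s$. So every procedure for $N(0,\sigma_n^2)$ errors, however nonlinear, has a counterpart in their model with asymptotically the same bounded risks. No further moment assumption is needed.

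3.3. The variance bound must be known. Unbounded losses require a separate uniform integrability argument, which we do not pursue.

## 4. Proofs

### 4.1. Analytic preliminaries

In Sections 4.1–4.4 assume (1.3) and (1.4). If $s\le1$, then $p>3$. If $s>1$, we may lower $p$, changing $c$, and so assume $p<3$. Choose

$$k=2^{j_0}\asymp n^{1/(2s+1)},\quad K=2^J\asymp n^{1/(2s)}\log^4n,\quad N=n/K,\quad \rho_j=(2^j/K)^s,\quad\rho=\rho_{j_0}.$$

Up to logarithmic factors, $\rho=k^{-1/2}$, $K=k^{1+1/(2s)}$ and $N=k^{2s-1/(2s)}$. Hence (2.1) holds. Put $N_0=N$ if $s\le1$ and $N_0=N\rho$ if $s>1$, and define

$$M=n^{-2\gamma}N_0,\qquad \tau=n^{-2\gamma}N_0^{1/2},\qquad T=n^{-2\gamma}N^{1/2}.$$

Fix $\gamma>0$ so small that

$$nT^{2-2p}\ll1,\qquad \kappa:=\tau^{-2}+\tau^{2-p}\ll\rho,\qquad n^{2\gamma}\ll k^{2s-1}.\tag{4.1}$$

It suffices to check these relations for $\gamma=0$. The first follows from (2.1), and so does the second if $s\le1$. If $s>1$, the second follows from $N_0\gg k^{2s-1}$ and (1.3). The third is clear. From (4.1),

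$$n\tau^{2-2p}\ll1\quad(s\le1),\qquad\quad n\tau^{2-2p}=nT^{2-2p}\rho^{1-p}\ll k\quad(s>1).\tag{4.2}$$

The *cells* of level $j\le J$ are the sets $\{i;\ (l-1)n2^{-j}<i\le ln2^{-j}\}$. Let $V_j$ consist of the vectors which on each such cell are polynomials in $x_i$ of degree less than $s$. Let $H$ be the orthogonal projection onto $V=V_J$, with columns $v_i$. Operators below act on $V$, and $\sum v_iv_i'=I$.

Choose an orthonormal basis of $V_{j_0}$ supported on cells of level $j_0$. For $j_0\le j<J$ choose one of $V_{j+1}\ominus V_j$ supported on cells of level $j$. Together they form a basis $\{\psi\}$ of $V$. Write $A(\psi)$ for the cell of $\psi$ and $j(\psi)$ for its level. Each cell carries $O(1)$ basis vectors. Equivalence of norms on polynomials gives

$$|\psi|_\infty^2\le C2^{j(\psi)}/n,\qquad |v_i|^2\le C/N.\tag{4.3}$$

On an interval of length $h$, the function $f$ is uniformly within $Ch^{s-1/2}$ times its local seminorm of a polynomial of degree less than $s$. This is the Bramble–Hilbert lemma combined with Sobolev embedding; see Dupont and Scott (1980). The squared seminorms on disjoint intervals sum to at most $P$. Hence

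$$\sum_{j(\psi)\ge j}(f'\psi)^2\le Cn2^{-2js}\quad(j>j_0),\qquad |f-Hf|^2\le CnK^{-2s}\to0,\tag{4.4}$$

and $|f-Hf|_\infty^2\le CK^{1-2s}\le C/N$.

### 4.2. Localization

Suppose for now that we also have an independent *auxiliary sample* of type (1.1), with the same $f$ and with design points interlacing the $x_i$.

**LEMMA 1.** *From the auxiliary sample one can construct $\tilde f\in V$ and an operator $R\ge\rho I$, with $R=\rho I$ if $s>1$, such that outside a negligible event $\mu=f-\tilde f$ satisfies*

$$|\mu|_\infty^2\lesssim N^{-1},\qquad|\mu|^2\lesssim k,\qquad\sum\mu_i^4\lesssim k^{1-2s},\tag{4.5}$$

$$v_i'R^{-1}v_i\lesssim N_0^{-1},\qquad|RH\mu|\to0,\tag{4.6}$$

$$\sum|\mu_i|v_iv_i'\ll R\qquad\text{if }s\le1.\tag{4.7}$$

PROOF. Let $\ell=\lceil\log^2n\rceil$ and split the auxiliary sample into residue classes modulo $3\ell$. From each class fit a least squares polynomial of degree less than $s$ on the interval spanned by each cell of level $J$. Evaluating at the $x_i$ gives independent vectors $\hat f_1,\dots,\hat f_{3\ell}\in V$. By the facts just recalled, $|E\hat f_l-Hf|\to0$ and $\operatorname{Cov}\hat f_l\le C\ell I$.

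By the Chebyshev and Hoeffding inequalities, outside a negligible event the median of $\hat f_l'\psi$, $l\le\ell$, is within $\ell$ of $f'\psi$ for every $\psi$. Use these medians as the coefficients of $\tilde f$, but for $j(\psi)>j_0$ replace those of modulus at most $2\ell$ by zero. Then $|\mu'\psi|\le\ell$ at level $j_0$, and $|\mu'\psi|\le3\min(|f'\psi|,\ell)$ at higher levels.

The level $j$ part of $\mu$ therefore has squared maximum norm $\tilde O(2^j/n)$ and squared Euclidean norm $\tilde O(n2^{-2js})$. This gives (4.5). Also

$$\sum_\psi\rho_{j(\psi)}^2(\mu'\psi)^2\le C(\ell^2+\log n)(\log n)^{-8s}\to0.\tag{4.8}$$

For $s>1$ the proof is complete.

Let $s\le1$. We enlarge $R$ where $\mu$ is large. By (1.4) we can choose $h$ and $b$ with

$$k^{1/s}\ll h\ll\min(K,k^{4s-1}),\qquad (h/k)^{1/2}+nh^{-2s}\ll b\ll k^{2s-1}.$$

For a cell $A$ of level $j\ge j_0$, let $F_A=\sum(\mu'\psi)^2$, summed over the $\psi$ with $A(\psi)\subset A$ and $2^{j(\psi)}\le h$. There are $O(h/k)$ such $\psi$. Let $\hat F_A$ be the median over $l\le\ell$ of the corresponding sums

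$$\sum\big((\hat f_{\ell+l}-\tilde f)'\psi\big)\big((\hat f_{2\ell+l}-\tilde f)'\psi\big).$$

Given $\tilde f$, each sum has mean $F_A+O(1+F_A^{1/2})$ and variance $O(\ell F_A+\ell^2h/k)$. So outside a negligible event, $|\hat F_A-F_A|\le F_A/2+b/4$ for all $A$. Reset $\hat F_A$ to zero if it is at most $b$. Then

$$\hat F_A\le2F_A\le2\sum_{i\in A}\mu_i^2,\qquad \sum_{i\in A}\mu_i^2\lesssim1+F_A+nh^{-2s}\lesssim b+\hat F_A .\tag{4.9}$$

The term $1$ accounts for $f-Hf$ and for the levels coarser than $A$. Define

$$R\psi=R_\psi\psi,\qquad R_\psi=\rho_{j(\psi)}+n^\gamma(\hat F_A/\#A)^{1/2},\qquad A=A(\psi).$$

Since $\rho_j\ge2^j/K$, the first part of (4.6) follows from (4.3). The second follows from (4.8) and

$$n^{2\gamma}\sum_A(\#A)^{-1}\Big(\sum_{i\in A}\mu_i^2\Big)^2\lesssim n^{2\gamma}\sum\mu_i^4\ll1 .$$

By (4.9) and $b2^j/n\ll\rho_j^2$, the average of $|\mu_i|$ over $A(\psi)$ is $\ll R_\psi$. Each index lies in the support of $O(\log n)$ basis vectors. Hence for $u\in V$,

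$$\sum_i|\mu_i|u_i^2\lesssim\sum_\psi(u'\psi)^2\sum_i|\mu_i|\psi_i^2\ll u'Ru,$$

which is (4.7). □

### 4.3. Bounded residuals

The next lemma is the central step.

**LEMMA 2.** *Let $\mu$ and $R$ be nonrandom and as in Lemma 1. Let $e_i$ be independent, with means $\bar\mu_i$, and suppose that*

$$|e_i|\le\tau,\qquad Ee_i^2\le1+\mu_i^2,\qquad E|e_i|^p\le C,\qquad|\bar\mu_i|\le2|\mu_i|+C\tau^{1-p}.$$

*There is a randomization of $(e_i)$, depending on $R$ but not on $\mu$ or the laws of the $e_i$, whose output is within $o(1)$ of $N(H\bar\mu,I+R)$ in total variation.*

PROOF. By (4.2), the vector $\bar\mu$ also satisfies (4.5) and (4.7).

*Construction.* If $s\le1$, divide each cell of level $J$ into groups $g$ of sizes $M_g\in[M,3M]$. In this case $v_i$ is constant on each group. If $s>1$, let each index form its own group, and put $M_g=M$. For $i\in g$ set

$$a_i=M_g^{-1/2}e_i,\qquad d_g=M_g^{1/2}v_i .$$

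Then $|a_i|\le n^{-\gamma}$ and $d_g'R^{-1}d_g\lesssim n^{-2\gamma}$. Define the polynomial

$$\Phi_g(z)=\prod_{i\in g}(1+za_i)\Big\{1-\frac z3{\sum}^*\frac{a_ia_ja_l^3}{(1+za_i)(1+za_j)(1+za_l)}\Big\}.\tag{4.10}$$

The starred sum runs over ordered triples of distinct indices in $g$, and is empty if $s>1$.

Fix an integer $D>3+2/\gamma$, and let $\lambda_1,\dots,\lambda_D$ be the Taylor coefficients of $\log\Phi_g$ at zero. Given the data, generate pairs $(U_g,W_g)$ from these coefficients by Lemma A1, independently over $g$. Thus $W_g=-2\lambda_2+\nu$, where $\nu$ is Poisson with mean $\Lambda=C_D\sum_{r\ge3}|\lambda_r|$. The output is drawn from

$$N\Big(\sum U_gd_g,\ I+R-\sum W_gd_gd_g'\Big).$$

We verify the hypotheses of Theorem A2. Bounds on power series will refer to their coefficients up to degree $D$. Each moment of $(U_g,W_g)$ is bounded by a power of $n$, so negligible events may be ignored in expectations.

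*The variance budget for $s>1$.* Here $\lambda_1=a_i$, $-2\lambda_2=a_i^2$ and $\Lambda\le C|a_i|^3$. Hence

$$M(EW_g+\operatorname{Var}W_g)\le Ee_i^2+CM^{-1/2}\tau^{3-p}\le1+\tilde O(\kappa).\tag{4.11}$$

*The variance budget for $s\le1$.* Put $S_r=\sum_{i\in g}a_i^r$ and $\bar S=ES_2$. Then

$$\bar S\le1+\tilde O(\kappa),\qquad\operatorname{Var}S_2\le ES_4\le C\kappa,\qquad\sum_{i\in g} E|a_i|^3\le CM^{-1/2}.$$

By Bernstein's inequality, $|S_1|\le\log n$ and $S_2\le2$ outside a negligible event. There we also have $|S_3|\le2n^{-\gamma}$ and $S_3^2\le2S_4$.

Write $\beta_i=a_i/(1+za_i)$ and $\chi_i=a_i^3/(1+za_i)$. The starred sum equals

$$\Big(\sum\beta_i\Big)^2\sum\chi_i-\sum\beta_i^2\sum\chi_i-2\sum\beta_i\sum\beta_i\chi_i+2\sum\beta_i^2\chi_i ,$$

which is $S_3\{(S_1-zS_2)^2-S_2\}+\tilde O(S_4)$. Consequently

$$\log\Phi_g=zS_1-\frac{z^2}2S_2+\frac{z^3}3S_3-\frac z3S_3\{(S_1-zS_2)^2-S_2\}+\tilde O(S_4).$$

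In particular $\lambda_3=S_3(1-S_2^2)/3+\tilde O(S_4)$. For large $n$ we obtain

$$-2\lambda_2=S_2-\tfrac43S_1S_2S_3+\tilde O(S_4),\qquad 2\Lambda\le|1-\bar S|+C|S_3||S_2-\bar S|+\tilde O(S_4).$$

The conditional mean of $W_g$ is $S_2+\tilde O(|S_3|+S_4)$, and so has variance $\tilde O(\kappa)$. The conditional variance of $W_g$ is $\Lambda$. Therefore

$$EW_g+\operatorname{Var}W_g\le\bar S+|1-\bar S|+\tfrac43|ES_1S_2S_3|+\tilde O(\kappa).$$

Replacing $S_2$ by $\bar S$ in the triple product costs $\tilde O(\kappa)$. Moreover $|\operatorname{Cov}(S_1,S_3)|\le2ES_4$ and $|ES_1\,ES_3|\le CM_g^{-1}\sum_{i\in g}|\bar\mu_i|$. It follows that

$$EW_g+\operatorname{Var}W_g\le1+\tilde O(\kappa)+CM_g^{-1}\sum_{i\in g}|\bar\mu_i|.\tag{4.12}$$

Since $\kappa\ll\rho$, relations (4.11), (4.12) and (4.7) give (A.1) in both cases. The expansions also show that $|U_g|+|W_g|\lesssim1$ outside a negligible event.

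*Matching the moments.* Put $\vartheta_i=Ea_i$ and $m_g=\sum_{i\in g}\bar\mu_i^2$. By (4.5), $m_g\le1$ and $|\vartheta_i|\le M^{-1}$ for large $n$. After multiplying out the braces in (4.10), independence gives the exact formula

$$E\Phi_g(z)=\prod_{i\in g}(1+z\vartheta_i)\Big\{1-\frac z3{\sum}^*\frac{\vartheta_i\vartheta_jEa_l^3}{(1+z\vartheta_i)(1+z\vartheta_j)(1+z\vartheta_l)}\Big\}.$$

Let $\omega_g=\sum^*|\vartheta_i\vartheta_jEa_l^3|$. Then $\omega_g\le Cm_gM^{-1/2}$, so that $\sum\omega_g^2\le C\sum\bar\mu_i^4\to0$. The coefficient of $z^r$ in the last starred sum is $O(\omega_gM^{-r})$. Hence $\log E\Phi_g=zu_g-z^2w_g/2+\cdots$, where

$$u_g=\sum_{i\in g}\vartheta_i+O(\omega_g),\qquad|w_g|\le Cm_g/M,$$

and the coefficients of degrees $3$ to $D$ are $O(m_gM^{-2}+\omega_g^2)$. The sum of these last bounds over $g$ tends to zero, because $\sum m_g\lesssim k$ and $M^{-1}\ll\rho$. By Lemma A1 this proves (A.3).

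Next,

$$\sum|w_g|d_gd_g'\le C\sum\bar\mu_i^2v_iv_i' .$$

The right side has operator norm $\ll\rho$, which gives (A.2). Its squared Hilbert–Schmidt norm is at most $C\sum\bar\mu_i^4\to0$, and hence so is that of $\sum w_gd_gd_g'$.

By Theorem A2, the output is within $o(1)$ of $N(\sum u_gd_g,\,I+R-\sum w_gd_gd_g')$. If $s>1$, the mean of this law is $H\bar\mu$. If $s\le1$, then $\sum d_gd_g'=I$, so the squared distance of the mean from $H\bar\mu$ is at most $C\sum\omega_g^2\to0$. Since $I+R\ge I$, these changes of mean and covariance have a vanishing effect in total variation. □

### 4.4. Main argument of proof

We now prove sufficiency in Theorem 1. Condition on an auxiliary sample for which the conclusions of Lemma 1 hold. Split each residual as

$$y_i-\tilde f_i=e_i+\eta_i,$$

where $\eta_i$ is the residual if its modulus exceeds $\tau$, and is zero otherwise. We have $\pi_i:=\Pr(\eta_i\ne0)\le C\tau^{-p}$ and $|E\eta_i|\le C\tau^{1-p}$.

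*The moderate residuals.* Given $\eta$, the $e_i$ are independent with means

$$\bar\mu_i=1\{\eta_i=0\}\,(\mu_i-E\eta_i)/(1-\pi_i).$$

Conditioning on a small modulus does not increase absolute moments. So Lemma 2 applies conditionally on $\eta$. Moreover

$$E|\bar\mu-(\mu-E\eta)|^2\lesssim\tau^{-p}k\le\kappa^2k\ll1 .$$

Put $\theta=H(\mu-E\eta)$. Up to $o(1)$ in total variation, the output of Lemma 2 is therefore $N(\theta,I+R)$ and independent of $\eta$.

Multiply this output by $(I+R)^{-1/2}$. The mean moves by at most $|RH\mu|+\min(|E\eta|,|RHE\eta|)$, which tends to zero by (4.2) and (4.6). We may thus proceed as if we had $Z\sim N(\theta,I)$, independent of $\eta$. If $s\le1$, then $|E\eta|\to0$, and $Z$ is within $o(1)$ of $N(H\mu,I)$.

*The large residuals, for $s>1$.* Put $b_i=\eta_i1\{|\eta_i|\le T\}v_i$. For a cell $A$ of level $J$, let $Z_A$ and $\theta_A$ be the components of $Z$ and $\theta$ on $A$. They have fixed dimension, and $|\theta_A|\lesssim1$ and $|\theta|^2\lesssim k$ by (4.2) and (4.5). Define

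$$X=\sum_{i\in A}b_i,\qquad B=\sum_{i\in A}b_ib_i',\qquad Z_A^*=X+(I-B)^{1/2}Z_A .$$

We have $|b_i|\le Cn^{-2\gamma}$ and

$$\sum_{i\in A}E|b_i|^2\le C\kappa,\qquad\sum_{i\in A}E|b_i|^3\le CN^{1-p/2},\qquad\sum_{i\in A}|Eb_i|^2\le C\kappa^3 .$$

By Bernstein's inequality, $|X-EX|+\|B\|\ll1$ outside a negligible event, which we discard. (If $I-B$ is not positive, set $Z^*_A=0$.) By Rosenthal's inequality,

$$E|X-EX|^3+E\|B\|^{3/2}\le C(N^{1-p/2}+\kappa^{3/2}).$$

Given $\eta$, the vector $Z_A^*-\theta_A-EX$ is $N(m,I-B)$, with $m=X-EX+O(\|B\||\theta_A|)$. By Taylor expansion, its density relative to $N(0,I)$ is

$$1+m'x+\tfrac12\operatorname{tr}[(mm'-B)(xx'-I)]+O(|m|^3+\|B\|^{3/2}),$$

where the remainder is measured in $L_2(N(0,I))$. Average over $\eta$ and use $\operatorname{Cov}X-EB=-\sum Eb_i\,Eb_i'$. The squared Hellinger distance between the law of $Z_A^*$ and $N(\theta_A+EX,I)$ is then

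$$\tilde O(N^{2-p}+\kappa^3+\kappa^2|\theta_A|^2).$$

The cells are independent. The sum of these bounds is $\tilde O(KN^{2-p}+K\kappa^3+\kappa^2k)\ll1$, where we use $K\ll k^{3/2}$ for $s>1$. The mean of the approximating normal law is within $Cn^{1/2}T^{1-p}\to0$ of $H\mu$. So $Z^*$ is within $o(1)$ of $N(H\mu,I)$.

*Conclusion.* In either case add $\tilde f$, and add independent standard normal noise on the orthogonal complement of $V$. The result is within $o(1)$ of $N(Hf,I_n)$, and hence of $N(f,I_n)$. This holds conditionally on the auxiliary sample outside a negligible event. The output is therefore asymptotically independent of that sample.

It remains to dispense with the auxiliary sample. Apply the construction to the odd numbered observations of (1.1), with the even ones as auxiliary sample. Up to $o(1)$ we now hold a normal sample at the odd points and, independently, the original sample at the even points. Apply the construction again with the roles exchanged. The two outputs together are within $o(1)$ of $N(f,I_n)$. Neither $P$ nor $c$ entered the construction. This proves sufficiency in Theorem 1. Necessity follows from Theorem 2. □

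### 4.5. Necessity of the moment condition

Notation in this subsection and the next is local. We use a standard consequence of scaling and interpolation. For disjointly supported bumps $\phi_j$ of a fixed smooth shape and width of order $h$, with unit Euclidean norm on the design,

$$\Big|\sum t_j\phi_j\Big|_s^2\le Cn^{-1}h^{-2s}\sum t_j^2 .\tag{4.13}$$

For $s<1$, uniformly Lipschitz shapes suffice.

PROOF OF THEOREM 2(a). We use a sign counting problem, in the spirit of Brown and Zhang (1998). Fix $\lambda>0$ and put

$$K=\lfloor c_1(n/\lambda^2)^{1/(2s)}\rfloor,\qquad T=c_2(n^{1/2}/\lambda)^{1/(p-1)} .$$

Take $K$ disjoint nonnegative bumps $\phi_j$ of width of order $1/K$. For independent uniform signs $\varepsilon_j$ let $f=\lambda K^{-1/2}\sum\varepsilon_j\phi_j$. If $c_1$ is small, then $f\in W_2^s(P)$.

Let $B_i$ be Bernoulli variables with means $\pi_i=|f(x_i)|/T$, which do not depend on $\varepsilon$. Let $\zeta_i$ be standard normal, with all variables independent. For $x_i$ in the support of $\phi_j$ put

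$$y_i=\sigma_i\zeta_i+\varepsilon_jTB_i,\qquad\sigma_i^2=1-T^2\pi_i(1-\pi_i),$$

and elsewhere put $y_i=\zeta_i$. Then $y_i$ has mean $f(x_i)$ and variance $1$. Since $T^p\pi_i\le Cc_2^{p-1}$, the error laws belong to $\mathbb Q_p$ if $c_2$ is small. Neither $c_1$ nor $c_2$ depends on $\lambda$. Furthermore,

$$\frac{\sum\pi_i}{\lambda K^{1/2}}\le C\Big(\frac n{KT^2}\Big)^{1/2}\le C\lambda^{a}n^{(1-a)/2},\qquad a=\frac1{2s}+\frac1{p-1}.$$

Failure of (1.3) means $a\ge1$. The ratio is thus eventually below $1/8$ if $\lambda$ is small, and for every $\lambda$ if $a>1$. In that case $\sum B_i\le\lambda K^{1/2}/4$ with probability tending to one.

Consider any guesses $\hat\varepsilon_j\in\{\pm1\}$ and the event

$$\sum\varepsilon_j\hat\varepsilon_j\ge\lambda K^{1/2}/2 .$$

Given the $B_i$, the data and the guesses, the signs of those bumps on which all $B_i$ vanish are still independent and uniform. The event therefore has probability at most $\Pr(\zeta_1\ge\lambda/4)+o(1)$.

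Under normal errors take $\hat\varepsilon_j=\operatorname{sign}(y'\phi_j)$. Then $K^{-1/2}\sum\varepsilon_j\hat\varepsilon_j$ is asymptotically $N(\lambda\sqrt{2/\pi},1)$. The event now has probability at least $\Pr(\zeta_1\ge-\lambda/4)+o(1)$. Hence

$$\liminf\delta_n\ge\Pr(|\zeta_1|\le\lambda/4),$$

which gives both assertions. □

### 4.6. Necessity of the smoothness condition

PROOF OF THEOREM 2(b). Let $1/2<s\le(1+\sqrt{17})/8$. Suppose that along a subsequence there are kernels with error $\Delta_n\to0$, uniformly over $f$ and over normal errors with variances at most $1$. Denote their output by $Y$. Put

$$\lambda=\max(\Delta_n^{1/4},1/\log n),\qquad k=\lfloor c_1n^{1/(2s+1)}\rfloor,\qquad N=\lceil C_1\lambda^{1/s}n^{1-1/(2s)}\rceil .$$

The assumption on $s$ gives $N=o(k^{1/2})$. Choose $t>0$ with

$$Nt\to0,\qquad tk^{1/2}\to\infty .$$

Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ consecutive indices. On block $b$ let $\phi_b$ be a trapezoidal unit vector which vanishes at the ends and is constant on the middle third. In each middle third place $d\asymp n/(kN)$ disjoint cells of length $N$. There are $K=kd$ cells in all. On cell $j$ put $\psi_j(i)=(2/N)^{1/2}\chi_i$, where $\chi_i=\sin(2\pi i/N)$ and $i$ is counted from the start of the cell. The $\phi_b$ and $\psi_j$ are orthonormal. Extend them to functions by linear interpolation.

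Let $\theta_b$ and $\varepsilon_j$ be standard normal and $\omega_j$ uniform signs, all independent. The errors are normal with diagonal precision matrix $\Omega$, where $\Omega_{ii}=1+t+t\omega_j\chi_i$ on cell $j$ and $\Omega_{ii}=1+t$ elsewhere. Their variances are at most $1$. Since the odd power sums of $\chi$ vanish on each cell,

$$\phi_b'\Omega\phi_b=\psi_j'\Omega\psi_j=1+t,\qquad\Omega\phi_b=(1+t)\phi_b+c_nt\,d^{-1/2}\sum_{j\in b}\omega_j\psi_j,\tag{4.14}$$

with $c_n\asymp1$. We use two priors:

$$\mathbb P_0:\ f=f_0:=\sum\theta_b\phi_b,\qquad\quad\mathbb P_1:\ f=f_0+\lambda K^{-1/2}\sum\varepsilon_j\psi_j .$$

For $c_1$ small and $C_1$ large, (4.13) shows that $f\in W_2^s(P)$ outside a negligible event. Under either prior, the joint law of the parameters and $Y$ is then within $\Delta_n+O(n^{-1})$ of the *ideal law*, under which $Y-f$ is standard normal and independent of the parameters. Write $S_j=y'\psi_j$ and $Z_j=Y'\psi_j$.

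*Step 1: the kernel must retain the fine coefficients.* We claim that

$$K^{-1}\sum S_jZ_j\to1\quad\text{in }\mathbb P_0\text{-probability}.\tag{4.15}$$

Put $\tilde S_j=\psi_j'\Omega(y-f_0)$ and $\Gamma=K^{-1}\sum\tilde S_jZ_j$. Under $\mathbb P_1$, given $(\theta,\omega,y,Y)$, the $\varepsilon_j$ are independent and normal, with variance $v=(1+\lambda^2(1+t)/K)^{-1}$ and means $v\lambda K^{-1/2}\tilde S_j$. Hence

$$E_1\exp\Big(\mathrm iK^{-1/2}\sum\varepsilon_jZ_j\Big)=E_1\exp\Big(\mathrm iv\lambda\Gamma-\frac v{2K}\sum Z_j^2\Big).$$

Under the ideal law the left side is $e^{\mathrm i\lambda-1/2}+O(K^{-1/2})$, and $E|K^{-1}\sum Z_j^2-1|=O(K^{-1/2})$. It follows that

$$E_1\{1-\cos\lambda(v\Gamma-1)\}=O(\Delta_n+K^{-1/2})=o(\lambda^2).$$

As $\Gamma=O_P(1)$ and $\lambda\to0$, we get $\Gamma\to1$ under $\mathbb P_1$.

Given $(\theta,\omega)$, the two laws of $y$ are normal with the same mean. After standardization their covariances differ by $O(1/K)$ in $K$ directions, so their distance tends to zero. Thus $\Gamma\to1$ under $\mathbb P_0$ too. Since $E_0(\tilde S_j-S_j)^2=O(t^2)$, we obtain (4.15).

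*Step 2: a sum of squares is too large.* Work under $\mathbb P_0$. Put $A=1/c_n$ and

$$Q=\sum_b\Big(\theta_b-\tfrac12Y'\phi_b+Ad^{-1/2}\sum_{j\in b}\omega_jZ_j\Big)^2 .$$

Under the ideal law the terms in parentheses are independent $N(0,\frac12+A^2)$. Therefore

$$Q=k(\tfrac12+A^2)+O_P(k^{1/2}).\tag{4.16}$$

Given $(\omega,y,Y)$, the $\theta_b$ are independent and normal, with variance $u=1/(2+t)$ and means $uy'\Omega\phi_b$. By (4.14), the conditional mean of the $b$th term in parentheses has the form

$$m_b=d^{-1/2}\sum_{j\in b}\omega_jw_j+\text{a function of }(y,Y),\qquad w_j=AZ_j+uc_ntS_j .$$

Expand the squares, noting that $|m|^2=O_P(k)$ by (4.16). This gives

$$Q=ku+|m|^2+O_P(k^{1/2}).\tag{4.17}$$

Now condition on $(\theta,y,Y)$ instead. The determinant of $\Omega$ does not depend on $\omega$. So the $\omega_j$ are conditionally independent with means $\tanh L_j$, where

$$L_j=-\frac t2\sum_{i\in j}\chi_i\xi_i^2,\qquad E_0L_j^4\le C(Nt^2)^2=o(t^2).$$

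Write $m=m^0+e$, where $e$ is the conditional mean. The $m_b^0$ are conditionally independent and centered, with variances

$$s_b^2=d^{-1}\sum_{j\in b}w_j^2(1-\tanh^2L_j).$$

Their conditional fourth moments sum to at most $Cd^{-1}\sum_jw_j^4=O_P(k)$. Hence $|m^0|^2=\sum s_b^2+O_P(k^{1/2})$ and $\max s_b^2=O_P(k^{1/2})$. The squared component of $m^0$ in the direction of $e$ has conditional mean at most $\max s_b^2$. Projecting $m$ orthogonally to $e$ therefore yields

$$|m|^2\ge\sum s_b^2-O_P(k^{1/2}).$$

By the Cauchy–Schwarz inequality, $K^{-1}\sum w_j^2L_j^2=o_P(t)$. By (4.15),

$$K^{-1}\sum w_j^2\ge A^2K^{-1}\sum Z_j^2+2utK^{-1}\sum S_jZ_j=A^2+t+o_P(t).$$

Since $u\ge\frac12-\frac t4$, relation (4.17) now gives

$$Q\ge k(\tfrac12+A^2)+\tfrac34kt+o_P(kt).$$

This contradicts (4.16), because $tk^{1/2}\to\infty$. □

## APPENDIX

**Two results on normal mixtures.** Define polynomials $q_r$ by

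$$\exp(zu-z^2w/2)=\sum_{r\ge0}q_r(u,w)z^r .$$

Then $He_r(x)=r!\,q_r(x,1)$ are the Hermite polynomials.

**LEMMA A1.** *For each $D\ge3$ there is a constant $C_D$ with the following property. Given real numbers $\lambda_1,\dots,\lambda_D$, let $\nu$ be Poisson with mean $\Lambda=C_D\sum_{r\ge3}|\lambda_r|$. There are independent identically distributed $X_l$, bounded by $C_D$ and independent of $\nu$, such that*

$$U=\lambda_1+\sum_{l\le\nu}X_l,\qquad W=-2\lambda_2+\nu$$

*satisfy $E\exp(zU-z^2W/2)=\exp(\sum_{r\le D}\lambda_rz^r)+O(z^{D+1})$ as $z\to0$.*

PROOF. Let $G$ be a finitely supported law with the same first $2D$ moments as $N(0,1)$. For $C_D$ large, the measure

$$\Big(\Lambda+\sum_{r=3}^D\lambda_rHe_r(x)\Big)G(dx)$$

is nonnegative and has mass $\Lambda$. Use it as the jump intensity. By orthogonality of the Hermite polynomials, the integral of $e^{zx-z^2/2}-1$ against it is $\sum_{r=3}^D\lambda_rz^r+O(z^{D+1})$. The compound Poisson formula gives the result. □

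Below, a normal law whose covariance is not positive definite is read as the point mass at zero.

**THEOREM A2.** *Fix $\gamma>0$ and $D>2/\gamma$. In a space of dimension at most $n$, let $R$ be positive definite, and let $d_g$ be at most $n$ vectors with $d_g'R^{-1}d_g\lesssim n^{-2\gamma}$. Let $(U_g,W_g)$ be independent pairs which are $\tilde O(1)$ outside a negligible event, with each moment bounded by a power of $n$. Let $(u_g,w_g)$ be bounded constants. Suppose that*

$$\sum_g(EW_g+\operatorname{Var}W_g)_+\,d_gd_g'\le I+R/8,\tag{A.1}$$

$$\sum_g|w_g|\,d_gd_g'\le R/4,\tag{A.2}$$

$$\sum_g\sum_{r\le D}|Eq_r(U_g,W_g)-q_r(u_g,w_g)|\to0.\tag{A.3}$$

*Then*

$$\Big\|E\,N\Big(\sum U_gd_g,\,I+R-\sum W_gd_gd_g'\Big)-N\Big(\sum u_gd_g,\,I+R-\sum w_gd_gd_g'\Big)\Big\|_{TV}\to0.$$

PROOF. Truncating the pairs at a power of $\log n$ changes their laws and moments negligibly. So we may assume that they are always $\tilde O(1)$, with $R/7$ in place of $R/8$ in (A.1).

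We first control the covariances. If independent symmetric matrices satisfy $Ee^{X_g}\le I$, then $E\operatorname{tr}\exp\sum X_g$ is at most the dimension. This follows from the Golden–Thompson inequality, as in Ahlswede and Winter (2002). Take the rank one matrices

$$X_g=n^\gamma(W_g-EW_g-\operatorname{Var}W_g)\,R^{-1/2}d_gd_g'R^{-1/2}.$$

They satisfy the hypothesis, because $t=n^\gamma d_g'R^{-1}d_g\lesssim n^{-\gamma}$ and

$$Ee^{t(W_g-EW_g)}\le e^{t^2\operatorname{Var}W_g}\le e^{t\operatorname{Var}W_g}.$$

By Markov's inequality, outside an event of probability $O(n^2e^{-n^\gamma/10})$,

$$\sum_{g>l}W_gd_gd_g'\le I+R/4\qquad\text{for all }l.\tag{A.4}$$

Now replace $(U_g,W_g)$ by $(u_g,w_g)$ for $g=1,2,\dots$ in turn, as in Lindeberg's method. At step $l$ condition on the pairs with $g>l$. By (A.2) and (A.4), outside a negligible event

$$\Sigma=I+R-\sum_{g<l}w_gd_gd_g'-\sum_{g>l}W_gd_gd_g'\ge R/2 .$$

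Subtract the common part of the mean and multiply by $\Sigma^{-1/2}$. The two laws to be compared then differ in one direction only. In that direction they are

$$E\,N(\alpha U_l,\,1-\alpha^2W_l)\qquad\text{and}\qquad N(\alpha u_l,\,1-\alpha^2w_l),$$

where $\alpha^2=d_l'\Sigma^{-1}d_l\lesssim n^{-2\gamma}$.

The density of $N(u,1-w)$ relative to $N(0,1)$ is $\sum q_r(u,w)He_r$. Its norm in $L_2(N(0,1))$ is bounded for $|u|\le1/2$, $|w|\le1/4$. Since $q_r(\alpha u,\alpha^2w)=\alpha^rq_r(u,w)$, the terms with $r>D$ contribute $\tilde O(n^{-\gamma D})$ to either law. The distance at step $l$ is therefore at most

$$C\sum_{r\le D}|Eq_r(U_l,W_l)-q_r(u_l,w_l)|+\tilde O(n^{-2}).$$

Summing over $l$ and using (A.3) completes the proof. □
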